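# Single-Snapshot Adaptive Estimation of Kronecker Products of Linearly Structured Scatter Matrices under Matrix Elliptical Distributions

Claude

*Autonomous unpublished manuscript*

*Abstract*—Robust estimators of Kronecker structured scatter matrices are usually analysed for elliptically distributed vectorized data and many snapshots. That model forces the singular values of a whitened snapshot to be proportional to those of a Gaussian matrix. We let them be arbitrary unknown positive numbers, keep only the isotropy of the singular vectors, and fix the number of snapshots, which may be one. The two dimensions grow proportionally and the factors have bounded condition numbers. Their linear structures contain the identity and satisfy a complexity condition that Toeplitz matrices meet. In this regime we find the exact asymptotic minimax risk for the shapes of the factors, both over all distributions and near every limiting spectrum. It is governed by $1/3$ plus Voiculescu's free Fisher information of the log-spectrum. One estimator, which is told nothing about the distribution, attains all these risks. It also reaches the matched Cramér-Rao bound of every regular density generator whose score is asymptotically a function of the individual singular values. For square snapshots, its worst-case risk is three times the Gaussian bound, without any moment assumption.

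*Index Terms*—Kronecker product, shape matrix, matrix elliptical distributions, adaptive estimation, Cramér-Rao bound, free Fisher information.

## I. INTRODUCTION

Matrix-valued measurements, such as MIMO channels, are commonly modelled as $Y=A^{1/2}ZB^{1/2}\in\mathbb C^{n\times p}$. Here $Z$ is white and the factors $A,B$ have a linear structure, for instance Toeplitz. For Gaussian $Z$, efficient estimators were obtained in [2], [3]. Mériaux, Ren, Breloy, El Korso and Forster [1] treated the case where $\operatorname{vec}Z$ has a Complex Elliptically Symmetric (CES) distribution. They project an M-estimate onto the structure by weighted covariance fitting. As the number $K$ of snapshots grows, their estimator reaches the Cramér-Rao Bound (CRB) if the density generator is known, a case they regard as unrealistic. Started from Tyler-type estimates [4], [5], it reaches the CRB of the normalized data.

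Efficiency with an unknown generator has been studied for vector data and $K\to\infty$, using ranks of the radii [6]. For Gaussian Kronecker models, error bounds with few snapshots are given in [7], [8].

In all these models $Z$ is a Gaussian matrix up to one scalar. This fails for channels with several layers of scatterers, where $Z$ is a product of Gaussian matrices [10]. The natural larger class consists of the matrix elliptical distributions [9], in which $Z$ has isotropic singular vectors and arbitrary singular values. Separability tests based on second moments were recently derived for such data [11]. We ask how well the factors can be estimated in this class from a few snapshots, and what it costs not to know the generator. With $K=1$, one matrix must reveal both factors and the generator.

The answer involves free Fisher information [12]. Its relation to the Fisher metric of known random matrix models was studied in [13], and a rectangular version was defined in [14]. Spectral nonlinearities have been used to unmix free matrices [15] and to recover a spike in invariant noise with a known potential [16]. We know of no earlier efficiency theory for scatter estimation with an unknown matrix generator.

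Under hypothesis (H) of Section II-C, which contains the restrictions listed in the abstract, the contributions are the following:

- We construct an estimator whose error has a linear expansion that is uniform over all spectra (Theorem 1). A single snapshot suffices, and the number of parameters may grow with the dimension.
- We determine the exact asymptotic minimax risk, globally and near each limiting spectrum, and show that this estimator attains it (Theorem 2).
- We show that it reaches the CRB of an observer who knows the generator, for a class of regular generators that includes the Gaussian and matrix $t$ laws (Theorem 3).

Section II sets up the problem and Section III gives the algorithm. Section IV contains the expansion and Section V the efficiency results. Section VI gives examples and Section VII concludes. Auxiliary lemmas are proved in the appendices.

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $|\cdot|$ for the Euclidean norm of a vector. The traceless part of $X$ is $X^\circ$. Spaces of Hermitian matrices are real Euclidean spaces with inner product $\operatorname{Tr}(XY)$. Constants $C$ depend only on the number $\kappa$ in (H). "With high probability" (w.h.p.) means with probability at least $1-Cn^{-10}$.

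## II. BACKGROUND AND PROBLEM SETUP

### A. Matrix Elliptical Distributions

Let $2\le n\le p$ and $\gamma=n/p$. We observe

$$Y_k=A^{1/2}Z_kB^{1/2},\qquad Z_k=U_k\,[\operatorname{diag}(\lambda_k)^{1/2},\,0]\,V_k^H,\qquad k=1,\dots,K. \tag{1}$$

The unitary matrices $U_k,V_k$ are independent and Haar distributed. The *spectra* $\lambda_k\in(0,\infty)^n$ are independent of them and have an arbitrary joint law. They may be deterministic, or differ between snapshots. The rows of $Y_k$, stacked into a vector, have scatter matrix $A\otimes B^T$.

If $Z$ has a Lebesgue density $g(\lambda)$, with $g$ symmetric, we call $g$ the *generator*. The CES case is $g(\lambda)=g_0(\sum_i\lambda_i)$. The generator is *regular* if $\sqrt g$ is $C^1$ and the scores $a_i=-\lambda_i\partial_i\log g$ are square integrable. By the Jacobian of the singular value decomposition, the unordered variables $x_i=\log\lambda_i$ have density proportional to

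$$g(e^x)\,e^{p\sum_ix_i}\,\delta(x)^2,\qquad \delta(x)=\prod_{i<j}2\sinh\frac{x_i-x_j}{2}. \tag{2}$$

For regular $g$, integration by parts along $(1,\dots,1)$ gives $\mathbb E\sum_ia_i=np$.

We use the following standard Haar averages. If $W=U\Lambda U^H$ with $\Lambda$ Hermitian, and $E$ is Hermitian and traceless, then $\mathbb E\operatorname{Tr}(EW)=0$ and

$$\mathbb E[\operatorname{Tr}(EW)^2]=\frac{\|E\|_F^2\|\Lambda^\circ\|_F^2}{n^2-1},\qquad \mathbb E[WEW]=\frac{(\operatorname{Tr}\Lambda)^2-\operatorname{Tr}(\Lambda^2)/n}{n^2-1}\,E. \tag{3}$$

### B. Cramér-Rao Bounds

The factors are positive definite and belong to known spaces $\mathcal A,\mathcal B$ of Hermitian matrices. These spaces contain $I$ and have dimensions $d_A+1$ and $d_B+1$. Only the shapes of the factors are identifiable, so we measure the error of $\widehat A$ by

$$\Delta_A=\frac{n\,A^{-1/2}\widehat AA^{-1/2}}{\operatorname{Tr}(A^{-1}\widehat A)}-I .$$

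Let $\mathcal T_A$ be the space of traceless matrices in $A^{-1/2}\mathcal AA^{-1/2}$, and $\Pi_A$ the orthogonal projector onto it. Define $\Delta_B,\mathcal T_B,\Pi_B$ likewise. The *risk* is $\mathbb E(\|\Delta_A\|_F^2+\|\Delta_B\|_F^2)$.

Suppose the snapshots are i.i.d. with a known regular generator. Each has density $(\det A)^{-p}(\det B)^{-n}g(\lambda)$, where $\lambda$ is the spectrum of $A^{-1}YB^{-1}Y^H$. Perturbing $A$ in the direction $A^{1/2}EA^{1/2}$, with $E$ traceless, gives the score $\operatorname{Tr}(EU\operatorname{diag}(a)U^H)$. The scores for $B$ are $\operatorname{Tr}(EV\operatorname{diag}(a,0)V^H)$.

These two families are orthogonal to each other and to the scale score, which depends only on $\lambda$. By (3), the information per snapshot is $i_A\|E\|_F^2$ for $A$ and $i_B\|E\|_F^2$ for $B$, where

$$i_A=\frac{\mathbb E[\,|a|^2-(\sum_ia_i)^2/n\,]}{n^2-1},\qquad i_B=\frac{\mathbb E[\,|a|^2-(\sum_ia_i)^2/p\,]}{p^2-1}. \tag{4}$$

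The CRB on the risk is therefore $(d_A/i_A+d_B/i_B)/K$. For CES data, $i_A=p/\sigma_{1,\mathrm{ML}}$ and $i_B=n/\sigma_{1,\mathrm{ML}}$ in the notation of [1].

### C. Problem Setup

For an orthonormal basis $(E_j)$ of $\mathcal A$, put $\ell(\mathcal A)=\|\sum_jE_j^2\|$. This number does not depend on the basis. Set

$$d=d_A+d_B\ge1,\qquad \ell=\max\{1,\ell(\mathcal A),\ell(\mathcal B)\},\qquad \varepsilon=\frac{\sqrt{\ell\,(n+d)\log^3n}}{n}.$$

Throughout, $n\to\infty$ under the following hypothesis.

**(H)** For a fixed $\kappa>1$, we have $p\le\kappa n$ and $1\le K\le\kappa$, and the condition numbers of $A$ and $B$ are at most $\kappa$. Moreover, $\varepsilon\to0$.

For Toeplitz factors, $\varepsilon=O(\log^2n/\sqrt n)$; see Section VI.

Let $\mu$ be a probability measure on $(0,\infty)$ and $\nu$ its image under the logarithm. If $\nu$ has a density $f\in L^3(\mathbb R)$, define

$$J(\mu)=\frac13+\frac{4\pi^2}{3}\int f^3 . \tag{5}$$

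Otherwise set $J(\mu)=\infty$. The second term of (5) is the free Fisher information of $\nu$ [12], normalized to equal one for the standard semicircle law. Finally, put

$$\rho(J)=\frac1K\left(\frac{d_A}{nJ}+\frac{d_B}{p\,[\gamma^3J+\gamma(1-\gamma)]}\right),\qquad\rho(\infty)=0 . \tag{6}$$

## III. PROPOSED ALGORITHM

The method follows the classical plan of adaptive estimation [17]: a pilot, an estimated score, and one correction.

Let $\psi_s(\lambda)=\lambda/(s+\lambda)$. For $X\in\mathbb C^{n\times p}$ of rank $n$, the function

$$t_X(s)=\tfrac1n\operatorname{Tr}\psi_s(XX^H)$$

decreases from $1$ to $0$ on $(0,\infty)$. We call the solution of $t_X(s)=t$ the *scale of level $t$* of $X$.

### A. Step 1: pilot estimates

Let $s_0$ be the largest number in $2^{\mathbb Z}$ with $t_{Y_1}(s_0)\ge1/2$. Compute

$$R=(I+Y_1Y_1^H/s_0)^{-1},\qquad M_A=\arg\min_{M\in\mathcal A,\;M\succ0}\ \operatorname{Tr}(MR)-\log\det M, \tag{7}$$

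and set $A_0=M_A-I$. The criterion is the dual likelihood of [18], applied to a resolvent. It is strictly convex and has a unique minimizer.

Obtain $B_0$ in the same way from $Y_1^HY_1$ and $\mathcal B$. If $A_0$ or $B_0$ is not positive definite, return the identity matrices.

### B. Step 2: estimation of the score

Put $X_k=A_0^{-1/2}Y_kB_0^{-1/2}$ and $q=\max\{2,\lceil\varepsilon^{-1/3}\rceil\}$. For $1\le j<q$, let $t_j=j/q$, and let $\hat s_{kj}$ be the scale of level $t_j$ of $X_k$. For the factor $A$, compute

$$\widehat F_{kj}=\psi_{\hat s_{kj}}(X_kX_k^H),\qquad b_j=t_j(1-t_j),\qquad[\widehat\Sigma_k]_{jl}=\tfrac1n\operatorname{Tr}(\widehat F_{kj}\widehat F_{kl})-t_jt_l,$$

$$\hat c_k=(I+\widehat\Sigma_k)^{-1}b,\qquad\widehat J_k=b^T\hat c_k,\qquad\hat w_{kj}=\frac{\hat c_{kj}}{\sum_l\widehat J_l},\qquad\widehat S_A=\sum_{k,j}\hat w_{kj}(\widehat F_{kj}-t_jI). \tag{8}$$

For the factor $B$, keep the same scales and replace $X_kX_k^H,\ n,\ t_j$ in these formulas by $X_k^HX_k,\ p,\ \gamma t_j$. This is a spectral version of penalized score estimation [19].

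### C. Step 3: covariance fitting

Return

$$\widehat A=\arg\min_{M\in\mathcal A,\;M\succeq A_0/2}\ \big\|A_0^{-1/2}MA_0^{-1/2}-I-\widehat S_A\big\|_F, \tag{9}$$

and the analogous $\widehat B$. This is a weighted fit as in [1], [2], with a nonlinear function of each snapshot in place of a covariance estimate. The output is always positive definite. The whole procedure uses singular value decompositions, scalar and linear equations, and four convex programs.

## IV. ASYMPTOTIC BEHAVIOR OF THE PROPOSED METHOD

Symbols without hats denote the quantities of Step 2 computed from $Z_k$ instead of $X_k$. Thus $s_{kj},\Sigma_k,c_k,J_k,w_{kj}$ depend only on the spectra. A superscript indicates the factor when needed. Define

$$\xi_A=\Pi_A\sum_{k,j}w^A_{kj}F^A_{kj},\qquad \xi_B=\Pi_B\sum_{k,j}w^B_{kj}F^B_{kj}.$$

Uniformity in the spectrum comes from the following observation. For one snapshot, let

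$$N_s=\frac1{\sqrt s}\begin{pmatrix}0&Z\\-Z^H&0\end{pmatrix}=Q\bar N_sQ^H,\qquad Q=\operatorname{diag}(U,V),$$

where $\bar N_s$ depends only on $\lambda$ and $s$. Since $N_s$ is skew-Hermitian, every Hermitian $M\succeq cI$ with $c>0$ satisfies

$$\|(M+N_s)^{-1}\|\le1/c,\qquad (M+N_s)^{-1}=Q\,(Q^HMQ+\bar N_s)^{-1}Q^H. \tag{10}$$

Hence this inverse is a Lipschitz function of $Q$ for the Frobenius norm. The Lipschitz constant is at most $2/c+2\|M\|/c^2$, whatever $\lambda$ and $s$ are.

**Theorem 1.** *Under (H), for $n$ large and uniformly over $A$, $B$ and the law of the spectra,*

$$\mathbb E\|\Delta_A-\xi_A\|_F^2+\mathbb E\|\Delta_B-\xi_B\|_F^2\le C\varepsilon\,d/n. \tag{11}$$

*Given the spectra, $\xi_A$ and $\xi_B$ are independent and centered. Their covariance operators are $v_A\Pi_A$ and $v_B\Pi_B$, where*

$$v_A\le\frac{n}{(n^2-1)\sum_kJ^A_k},\qquad v_B\le\frac{p}{(p^2-1)\sum_kJ^B_k}. \tag{12}$$

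*Proof.* We condition on the spectra and rescale so that $\operatorname{Tr}A=n$ and $\operatorname{Tr}B=p$. We treat $A$; the argument for $B$ uses lower right blocks instead of upper left ones. Put $r=\sqrt{d/n}$.

The second assertion follows from (3), because

$$\Big\|\Big(\sum_jc_{kj}F_{kj}\Big)^\circ\Big\|_F^2=n\,c_k^T\Sigma_kc_k\le nJ_k .$$

Lemma 3 gives $J_k\ge1/C$. Since $|c_k|^2\le J_k$, we get $|w|\le C$ and $\sum|w_{kj}|\le C\sqrt q$. By (3), both $\mathbb E\|\xi_A\|_F^2$ and $\mathbb E\|\Pi_AF_{kj}\|_F^2$ are at most $Cr^2$. Lemma 1(i), applied to $A^{1/2}\xi_AA^{1/2}$, gives $\|\xi_A\|\le C\sqrt q\,\varepsilon\le1/4$ w.h.p.

Let $\mathcal E$ be the event on which the following all hold:

- $\|\xi_A\|\le1/4$ and $\|\xi_B\|\le1/4$;
- the event of Lemma 2;
- the bound of Lemma 1(ii), for every $k$ and every scale $s_{kj}$.

As $q\le2n^{1/6}$, we have $\mathbb P(\mathcal E)\ge1-Cn^{-9}$. We write $X=O_2(h)$ when $\mathbb E[1_{\mathcal E}\|X\|_F^2]\le Ch^2$, and we now work on $\mathcal E$.

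Rescaling the pilots only rescales the outputs. By Lemma 2 we may therefore assume

$$A_0=A^{1/2}(I+D_A)A^{1/2},\qquad B_0=B^{1/2}(I+D_B)B^{1/2},$$

where $D=\operatorname{diag}(D_A,D_B)\in\mathcal T_A\oplus\mathcal T_B$ satisfies $\|D\|\le C\varepsilon$ and $D=O_2(r)$.

*1) The weights.* The ordered eigenvalues of $X_kX_k^H$ and $Z_kZ_k^H$ agree within a factor $e^{\pm C\varepsilon}$. So do $\hat s_{kj}$ and $s_{kj}$. Hence the entries of $\widehat\Sigma_k-\Sigma_k$ are at most $C\varepsilon$ in modulus, and its norm is at most $Cq\varepsilon$. Both matrices are positive semidefinite, and

$$\hat c_k-c_k=(I+\widehat\Sigma_k)^{-1}(\Sigma_k-\widehat\Sigma_k)c_k,\qquad \widehat J_k-J_k=\hat c_k^T(\Sigma_k-\widehat\Sigma_k)c_k .$$

It follows that $|\hat w-w|\le Cq\varepsilon$.

*2) Linearization.* Fix $k,j$ and drop these indices. Write $\hat s=se^u$, where $|u|\le C\varepsilon$. The matrix $T=A^{1/2}A_0^{-1/2}$ satisfies $TT^H=(I+D_A)^{-1}$. The Schur complement formula gives

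$$T(\widehat F-tI)T^H=(1-t)(I+D_A)^{-1}-\big[(I+D+N_{\hat s})^{-1}\big]_{11}.$$

Let $\Omega_u=(I+N_{se^u})^{-1}$ and $\Omega=\Omega_0$. Then $\|\Omega_u\|\le1$ and $\partial_u\Omega_u=(\Omega_u-\Omega_u^2)/2$. The resolvent identity and (10) yield

$$\big\|(I+D+N_{\hat s})^{-1}-\Omega_u+\Omega D\Omega\big\|_F\le C\varepsilon\|D\|_F .$$

Next, $[\Omega_u]_{11}=I-F_u$, where $F_u=\psi_{se^u}(ZZ^H)$. For deterministic $v$, the matrix $\partial_vF_v$ is unitarily invariant and has norm at most one. So (3) gives $\mathbb E\|\Pi_A\partial_vF_v\|_F^2\le Cr^2$. Integrating over $|v|\le C\varepsilon$ shows that $\Pi_A(F_u-F)=O_2(\varepsilon r)$, although $u$ is random.

For deterministic $D'=\operatorname{diag}(D_A',D_B')\in\mathcal T_A\oplus\mathcal T_B$, we have

$$[\Omega D'\Omega]_{11}=(I-F)D'_A(I-F)+\Omega_{12}D'_B\Omega_{21}.$$

The last term has mean zero, because $\mathbb E[V^HD'_BV]=0$. By (3), the first term has mean $((1-t)^2+O(n^{-2}))D'_A$. Lemma 1(ii) is uniform in $D'$, so it applies to the random $D$:

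$$\Pi_A[\Omega D\Omega]_{11}=(1-t)^2D_A+O_2(\varepsilon r).$$

Collecting terms and restoring the indices,

$$\Pi_A\big(T(\widehat F_{kj}-t_jI)T^H\big)=\Pi_AF_{kj}-b_jD_A+O_2(\varepsilon r).$$

By construction, $\sum_{k,j}\hat w_{kj}b_j=1$. Part 1 and the Cauchy-Schwarz inequality then give, for $S=T\widehat S_AT^H$,

$$\Pi_AS=\xi_A-D_A+O_2(q^{3/2}\varepsilon r)=\xi_A-D_A+O_2(\sqrt\varepsilon\,r). \tag{13}$$

*3) The fit.* First ignore the constraint $M\succeq A_0/2$. Write the solution as $A_0+A^{1/2}EA^{1/2}$, with $E\in\mathcal T_A\oplus\mathbb RI$. The normal equations say that

$$(I+D_A)^{-1}E(I+D_A)^{-1}-S$$

is orthogonal to $\mathcal T_A\oplus\mathbb RI$.

Testing against $I+D_A$ gives $\operatorname{Tr}((I+D_A)^{-1}E)=\operatorname{Tr}\widehat S_A=0$. Thus $\|E-E^\circ\|_F\le C\varepsilon\|E\|_F$. Testing against $\mathcal T_A$ gives $\|E^\circ-\Pi_AS\|_F\le C\varepsilon\|E\|_F$. With (13), we obtain

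$$I+D_A+E=I+\xi_A+O_2(\sqrt\varepsilon\,r).$$

The solution of (9) is the projection of the unconstrained solution onto a convex set, in the norm used in (9). This set contains $A^{1/2}(I+\xi_A)A^{1/2}$, and projections do not increase distances. Hence

$$A^{-1/2}\widehat AA^{-1/2}=I+\xi_A+e,\qquad e=O_2(\sqrt\varepsilon\,r).$$

Put $\tau=\operatorname{Tr}e/n$. The constraint ensures $1+\tau\ge1/4$. Moreover,

$$\Delta_A-\xi_A=\frac{e^\circ-\tau\xi_A}{1+\tau},\qquad\|\tau\xi_A\|_F\le\|\xi_A\|\,\|e\|_F .$$

This proves (11) on $\mathcal E$. The complement contributes at most $Cn^{-7}$, since $\|\Delta_A\|_F\le n$ and $\|\xi_A\|_F\le C\sqrt{qn}$ always hold. ∎

## V. STATISTICAL EFFICIENCY OF THE METHOD

We first construct a generator with a prescribed limiting spectrum and asymptotically the least possible information. The construction uses the equidensity orbitals of density functional theory [20] and the classical radial form of the Laplacian of a complex group [21].

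**Proposition 1.** *Let $f$ be a probability density with $\sqrt f\in C_c^\infty(\mathbb R)$, and put $J=\frac13+\frac{4\pi^2}3\int f^3$. For every $n\le p\le\kappa n$ there is a regular generator such that, as $n\to\infty$, the empirical law of the $\log\lambda_i$ converges weakly in probability to $f$, and*

$$i_A\le n(J+o(1)),\qquad i_B\le p\,(\gamma^3J+\gamma(1-\gamma)+o(1)).$$

*Proof.* Let $\Phi$ be the distribution function of $f$ and $m_j=(n+1-2j)/2$. The functions

$$e_j(x)=\sqrt{f(x)}\,e^{2\pi\mathrm i\,m_j\Phi(x)},\qquad 1\le j\le n,$$

are orthonormal. Up to a constant phase, their Slater determinant $\det[e_j(x_i)]/\sqrt{n!}$ equals

$$\Psi(x)=\frac1{\sqrt{n!}}\prod_i\sqrt{f(x_i)}\ \prod_{i<j}2\sin\big(\pi(\Phi(x_i)-\Phi(x_j))\big).$$

The function $\phi=\Psi/\delta$ is smooth, symmetric, nonnegative and compactly supported. Take $g(e^x)\propto\phi(x)^2e^{-p\sum x_i}$. By (2), $x$ has density $\Psi^2$.

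This is a determinantal process with a projection kernel and intensity $nf$. A bounded linear statistic $\sum_ih(x_i)$ therefore has mean $n\int hf$ and variance at most $n\sup h^2$. This proves the convergence.

The scores satisfy $a_i-p=-2\partial_i\log\phi$. Since $\delta=\det[e^{m_jx_i}]$, we have $\sum_i\partial_i^2\delta=|m|^2\delta$, where $4|m|^2=n(n^2-1)/3$. Integration by parts gives

$$\mathbb E\sum_i(a_i-p)^2=4\int|\nabla\phi|^2\delta^2=4\int|\nabla\Psi|^2+4|m|^2 .$$

By orthonormality,

$$\int|\nabla\Psi|^2=\sum_j\int|e_j'|^2=n\int\big((\sqrt f)'\big)^2+4\pi^2|m|^2\int f^3 .$$

Hence $\mathbb E|a|^2=np^2+n(n^2-1)J+O(n)$. Insert this in (4), and use $\mathbb E(\sum_ia_i)^2\ge(np)^2$. ∎

Let $\operatorname{dist}(\lambda,\mu)$ be the infimum over $\tau>0$ of the Lévy distance between $\nu$ and the empirical law of the $\log(\lambda_i/\tau)$. Let $\mathcal P(\mu,\eta)$ be the class of laws of the spectra such that $\mathbb E\operatorname{dist}(\lambda_k,\mu)\le\eta$ for each $k$.

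For a class $\mathcal P$ of laws, let $\mathcal R(\mathcal P)$ be the largest risk of the proposed estimator over $\mathcal P$ and over the factors allowed by (H). Let $\mathcal R_*(\mathcal P)$ be the infimum of this largest risk over all positive definite estimators.

**Theorem 2.** *Assume (H).*

*(i) If $\mathcal P$ is the class of all laws, both $\mathcal R(\mathcal P)$ and $\mathcal R_*(\mathcal P)$ equal $(1+o(1))\,\rho(1/3)$.*

*(ii) For every probability measure $\mu$ on $(0,\infty)$,*

$$\lim_{\eta\to0}\ \limsup_{n\to\infty}\ \frac nd\,\big|\mathcal R(\mathcal P(\mu,\eta))-\rho(J(\mu))\big|=0,$$

*and the same holds for $\mathcal R_*$.*

*Proof.* *Upper bounds.* Note that $\rho(J)$ is of order $d/n$ for each finite $J>0$. By Theorem 1 and the inequality $1/\sum_kJ_k\le K^{-2}\sum_k1/J_k$, the risk is at most

$$\frac1{K^2}\sum_k\mathbb E\left[\frac{d_A}{nJ_k^A}+\frac{d_B}{pJ_k^B}\right]+o(d/n).$$

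Lemma 3(i) now gives the upper bound in (i).

For (ii), fix $0<J'<J(\mu)$. There is $\eta_0>0$ such that, for $n$ large, $\operatorname{dist}(\lambda_k,\mu)\le\eta_0$ implies

$$J_k^A\ge J',\qquad J_k^B\ge\gamma^3J'+\gamma(1-\gamma).$$

Otherwise we could extract a sequence contradicting Lemma 3(ii). The event $\operatorname{dist}(\lambda_k,\mu)>\eta_0$ has probability at most $\eta/\eta_0$, and Lemma 3(i) still applies on it. Let $\eta\to0$ and then $J'\uparrow J(\mu)$.

*Lower bounds.* Take i.i.d. snapshots with a generator from Proposition 1. Put $h=\sqrt\varepsilon$ and

$$A=(I+D)/\det(I+D)^{1/n},$$

where $D$ is a traceless element of $\mathcal A$ with $\|D\|\le h$. Assume $d_A\ge1$, since otherwise this factor contributes nothing. The prior on $D$ has density proportional to

$$\chi(D)^2e^{-\|D\|_F^2/(2\sigma^2)},\qquad\chi(D)=\min\{1,(2-2\|D\|/h)_+\},\qquad\sigma=\frac h{4\sqrt{2\ell\log2p}}.$$

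Give $B$ an independent prior of the same form.

By (16) and Markov's inequality, $\chi=1$ with probability at least $1/2$ under the Gaussian weight. Also, $\chi$ is $(2/h)$-Lipschitz. The trace of the Fisher information of the prior is thus at most

$$C(d_A/\sigma^2+1/h^2)\le Cd_An\varepsilon .$$

Given $B$, the trace of the Fisher information of the data for $D$ is at most $Ki_Ad_A/(1-h)^2$. The van Trees inequality [22] bounds the Bayes risk below by the squared dimension divided by the sum of these traces. So every estimator $\widehat D$ satisfies

$$\mathbb E\|\widehat D-D\|_F^2\ge\frac{d_A}{Ki_A(1-h)^{-2}+Cn\varepsilon}. \tag{14}$$

Given $\widehat A\succ0$, take $\widehat D=n\widehat A/\operatorname{Tr}\widehat A-I$. Put $X=(I+D)^{1/2}\Delta_A(I+D)^{1/2}$ and $\tau=\operatorname{Tr}(D\Delta_A)/n$. Then

$$\widehat D-D=\frac{X-\tau(I+D)}{1+\tau}.$$

We have $|\tau|\le h\|\Delta_A\|_F/\sqrt n$. We also have $|\tau|\le2h$, because $I+\Delta_A$ is positive definite with trace $n$. Therefore $\|\widehat D-D\|_F\le(1+Ch)\|\Delta_A\|_F$.

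Adding (14) to its analogue for $B$ shows that the Bayes risk is at least $(1-o(1))\rho(J)$, with $J$ as in Proposition 1.

For (i), dilate $f$ so that $\int f^3$ is arbitrarily small. For (ii), only the case $J(\mu)<\infty$ needs proof. Choose $f$ arbitrarily close in $L^1\cap L^3$ to the density of $\nu$. The resulting law belongs to $\mathcal P(\mu,\eta)$ for $n$ large. ∎

We now compare the estimator with an observer who knows the generator.

**Theorem 3.** *Assume (H), and let the snapshots be i.i.d. with a regular generator $g=g_n$. Suppose there are scales $\tau=\tau_n(\lambda)>0$, a probability measure $\mu$ on $(0,\infty)$ and a function $\varphi\in L^2(\mu)$ such that:*

*(a) the empirical law of the pairs $(\lambda_i/\tau,\,a_i/n)$ converges weakly in probability to the law of $(y,\varphi(y))$, where $y\sim\mu$;*

*(b) $\mathbb E|a|^2/n^3\to\int\varphi^2d\mu$.*

*Then $J(\mu)<\infty$, $i_A/n\to J(\mu)$ and $i_B/p-\gamma^3J(\mu)-\gamma(1-\gamma)\to0$. The risk of the proposed estimator is at most $1+o(1)$ times the matched CRB $(d_A/i_A+d_B/i_B)/K$.*

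*Proof.* Fix $t\in(0,1)$ and let $s=s(\lambda)$ be the scale of level $t$. Put $u_i=\psi_s(\lambda_i)$ and $v_i=u_i-t$, so that $\sum_iv_i=0$. In the variables $x_i=\log\lambda_i$, the field $v$ is bounded. Its divergence lies in $[0,n/4]$, because $0\le\partial_{x_i}\log s\le1$.

Integrate by parts against (2), using a cutoff that tends to one. This gives

$$\mathbb E\sum_iv_ia_i=\mathbb E\Big[\operatorname{div}v+\sum_{i<j}(u_i-u_j)\coth\frac{x_i-x_j}2\Big]=n^2t(1-t)+O(n).$$

The last step uses $(u_i-u_j)\coth\frac{x_i-x_j}2=u_i+u_j-2u_iu_j$.

Divide by $n^2$ and pass to the limit by (a), with uniform integrability supplied by (b). In the notation of Lemma 4, we obtain $\operatorname{Cov}_\mu(\psi_s,\varphi)=\beta(\psi_s)$ for all $s>0$. The $\psi_s$ span a dense subspace of $L^2(\mu)$, by uniqueness of Stieltjes transforms. Lemma 4 therefore gives $J(\mu)=\operatorname{Var}_\mu\varphi<\infty$.

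By (a), $|a|^2/n^3$ is asymptotically at least $\int\varphi^2d\mu$ in probability. By (b), it then converges to this value in $L^1$. Since it dominates $(\sum a_i/n^2)^2$, the variable $\sum a_i/n^2$ converges in $L^2$ to $\int\varphi\,d\mu$. This limit equals $\lim1/\gamma$.

The limits of $i_A$ and $i_B$ now follow from (4). The last assertion follows from Theorem 2(ii), because the law eventually belongs to each $\mathcal P(\mu,\eta)$. ∎

## VI. EXAMPLES

### A. Structures

Let $L$ be the $n\times n$ shift matrix. For the Toeplitz space, the two basis matrices of lag $j\ge1$ contribute

$$\frac{L^j(L^j)^H+(L^j)^HL^j}{n-j}$$

to $\sum E_j^2$. Hence $\ell(\mathcal A)\le3+2\log n$, and $\varepsilon\to0$ for two Toeplitz factors.

Since $\ell\le d+1$, the condition also holds for arbitrary structures with $d=o(n/\log^3n)$. It holds for banded factors of bandwidth $o(\sqrt n/\log^{3/2}n)$ as well. It fails for unstructured factors.

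### B. Distributions

Assume that $\gamma$ converges. For Gaussian data, Theorem 3 holds with $\varphi(y)=y$ and $J=\lim1/\gamma$. The same is true, with $\tau=\sum_i\lambda_i/p$, for regular CES generators such that $\sigma_{1,\mathrm{ML}}\to1$. When $n=p$, Theorem 2(i) says that the worst-case risk is $3d/(Kn)$ to first order, against $d/(Kn)$ for Gaussian data.

The matrix $t$ generator is $g\propto\prod_i(1+\lambda_i)^{-\theta}$. Let $\theta\ge n+p$ with $\theta/n$ convergent. Its spectrum converges [23] and $a_i=\theta\psi_1(\lambda_i)$, so Theorem 3 applies. For $n=p$ and $\theta=2n$, the entries have infinite variance. Here $f(x)=1/(2\pi\cosh(x/2))$ and $J=1/2$, so the risk is at most $(2+o(1))d/(Kn)$.

### C. Comparison with linear covariance fitting

Take $K=1$. Give the weighted fit of [1], [2] the true weights and the true factor $B$, and apply it to $YB^{-1}Y^H$. Its error is exactly $\Pi_A(ZZ^H)/m_1$, where $m_j=\frac1n\sum_i\lambda_i^j$. Normalizing the snapshot does not change this. By (3), its conditional mean square error is

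$$\frac{n\,d_A}{n^2-1}\left(\frac{m_2}{m_1^2}-1\right). \tag{15}$$

For a product of $r$ independent square Gaussian matrices, $m_2/m_1^2\to r+1$ [10]. Then (15) is about $rd_A/n$. When one eigenvalue dominates, (15) approaches $nd_A/(n+1)$. In both cases, the mean square error of $\widehat A$ is at most $3d_A/n+o(d/n)$.

## VII. CONCLUSION

Under (H), the accuracy with which a structured Kronecker product can be estimated from a fixed number of matrix elliptical snapshots is determined by the free Fisher information of the log-spectrum. One estimator attains this accuracy for every limiting spectrum, and is minimax over all spectra. For the generators of Theorem 3, not knowing the generator costs nothing to first order. The results do not cover unbounded condition numbers or aspect ratios, rank-deficient snapshots, or unstructured factors.

## APPENDIX A
## CONCENTRATION BOUNDS

In Appendices A and B, the spectra are fixed, $\operatorname{Tr}A=n$ and $\operatorname{Tr}B=p$. We use four published results.

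1. An $L$-Lipschitz real function of independent Haar unitary matrices of sizes at least $n$ is subgaussian about its mean, with constant $CL/\sqrt n$ [24].
2. For independent standard Gaussian variables $g_j$ and an orthonormal family $(E_j)$ in $\mathcal A$ or $\mathcal B$, we have [25]
$$\mathbb E\Big\|\sum_jg_jE_j\Big\|\le\sqrt{2\ell\log2p}. \tag{16}$$
3. Let a centered process have subgaussian increments, with constant $\sigma$, for some metric. Its expected supremum is at most $C\sigma\int_0^\infty\sqrt{\log\mathcal N(u)}\,du$, where $\mathcal N$ is the covering number. If the metric is Euclidean, it is also at most $C\sigma$ times the Gaussian width of the index set [26, Ch. 8].
4. The Euclidean unit ball satisfies $\log\mathcal N(u)\le C(\mathbb E\|g\|/u)^2$ for any norm, where $g$ is a standard Gaussian vector. This is the dual Sudakov inequality [27, Sec. 3.3].

**Lemma 1.** *(i) Let $X$ be an $L$-Lipschitz function of $(U_k,V_k)_k$ with values in $\mathcal A$ or $\mathcal B$. Then $\mathbb E\|X-\mathbb EX\|_F^2\le CL^2d/n$, and w.h.p.*

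$$\|X-\mathbb EX\|_F\le CL\sqrt{(d+\log n)/n},\qquad\|X-\mathbb EX\|\le CL\sqrt{\ell\log n/n}.$$

*(ii) Fix a snapshot and $s>0$, and let $\Omega=(I+N_s)^{-1}$. W.h.p., for all $D,D'\in\mathcal T_A\oplus\mathcal T_B$,*

$$\big|\operatorname{Tr}(D'\Omega D\Omega)-\mathbb E\operatorname{Tr}(D'\Omega D\Omega)\big|\le C\varepsilon\|D\|_F\|D'\|_F .$$

*Proof.* (i) Each coordinate of $X$ has variance at most $CL^2/n$, which gives the first bound. The spectral norm is a supremum of linear forms, over a set whose Gaussian width is bounded by (16). Fact 3 therefore bounds $\mathbb E\|X-\mathbb EX\|$. Both norms are $L$-Lipschitz functions of the unitary matrices, so fact 1 gives the tail bounds.

(ii) The bilinear form is symmetric. It is real, because conjugation by $\operatorname{diag}(I,-I)$ maps $\Omega$ to $\Omega^H$ and fixes $D$ and $D'$. It thus suffices to bound the centered quadratic form $G(D)$ on the Frobenius unit ball.

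The increment $G(D)-G(D')$ is the centered version of

$$\operatorname{Tr}\big((D-D')\Omega(D+D')\Omega\big).$$

By (10), this is a $C\|D-D'\|$-Lipschitz function of $Q$. So $G$ has subgaussian increments for the spectral norm, with constant $C/\sqrt n$.

Congruence by $A^{\pm1/2}$ and $B^{\pm1/2}$ distorts both norms by at most $C$. Fact 4, (16) and the volume bound therefore give, for $0<u\le1$,

$$\log\mathcal N(u)\le C\min\{\ell\log n/u^2,\ d\log(3/u)\}.$$

Use the first bound for $u\ge n^{-2}$ and the second below. Fact 3 yields

$$\mathbb E\sup|G|\le C\sqrt{\ell\log^3n/n}\le C\varepsilon .$$

The supremum is $C$-Lipschitz in $Q$, and fact 1 concludes. ∎

## APPENDIX B
## ACCURACY OF THE PILOT ESTIMATES

The invariance identity in the following proof is the method of Pastur and Vasilchuk [28].

**Lemma 2.** *There is an event, holding w.h.p., on which $A_0$ and $B_0$ are positive multiples of $A^{1/2}(I+D_A)A^{1/2}$ and $B^{1/2}(I+D_B)B^{1/2}$, with $D_A\in\mathcal T_A$, $D_B\in\mathcal T_B$ and $\|D_A\|+\|D_B\|\le C\varepsilon$. The expectation of $\|D_A\|_F^2+\|D_B\|_F^2$ over this event is at most $Cd/n$.*

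*Proof.* Drop the index $k=1$. The eigenvalues of $YY^H$ and $ZZ^H$ agree within a factor $\kappa^{\pm2}$. Hence $s_0$ is within a factor $C$ of the scale of level $1/2$ of $Z$, which is deterministic. So $s_0$ takes at most $C$ values $s$, and for each of them $t_Y(s)\in[1/C,1-1/C]$ surely. It suffices to prove the lemma for each such deterministic $s$.

Put $W=ZBZ^H/s$ and

$$\Gamma=(A^{-1}+W)^{-1}=A^{1/2}RA^{1/2}.$$

This is the upper left block of $(\operatorname{diag}(A^{-1},B^{-1})+N_s)^{-1}$. By (10), it is bounded and $C$-Lipschitz in $Q$.

The law of $W$ is invariant under unitary conjugation. Differentiating this invariance gives

$$\mathbb E[\Gamma(XW-WX)\Gamma]=0$$

for skew-Hermitian $X$, and hence for all $X$ by linearity. Take for $X$ the matrix unit in position $(i,j)$, read the entry $(i,l)$, and sum over $i$. We obtain

$$\mathbb E[\operatorname{Tr}(\Gamma)\,W\Gamma]=\mathbb E[\operatorname{Tr}(\Gamma W)\,\Gamma].$$

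Here $W\Gamma=I-A^{-1}\Gamma$ is bounded. The variables $\operatorname{Tr}(\Gamma)/n$ and $\operatorname{Tr}(\Gamma W)/n=t_Y(s)$ lie in $[1/C,C]$. By fact 1, their standard deviations are at most $C/n$. Let $\omega\in[1/C,C]$ be the ratio of the second mean to the first. Then $(A^{-1}+\omega I)\mathbb E\Gamma=I+O(1/n)$ in spectral norm. Equivalently,

$$\|\mathbb ER-M_*^{-1}\|\le C/n,\qquad M_*=I+\omega A\in\mathcal A .$$

Let $P$ be the orthogonal projector onto $\mathcal A$. Define $X\in\mathcal A$ by

$$P(M_*^{-1}XM_*^{-1})=P(M_*^{-1}-R).$$

Then $X$ is $C$-Lipschitz in $Q$, and $\|\mathbb EX\|_F\le C/\sqrt n$. Lemma 1(i) gives $\mathbb E\|X\|_F^2\le Cd/n$. It also gives, w.h.p.,

$$\|X\|\le C\varepsilon,\qquad\|X\|\,\|X\|_F\le C\varepsilon .$$

The gradient of the criterion (7) is $P(R-M^{-1})$. At $M_*+X$, its Frobenius norm is at most $C\|X\|\|X\|_F$. The criterion is $(1/C)$-strongly convex on $\{0\prec M\preceq2\|M_*\|I\}$. Therefore

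$$\|M_A-M_*-X\|_F\le C\|X\|\|X\|_F .$$

Thus $A_0-\omega A$ has spectral norm at most $C\varepsilon$ and Frobenius norm at most $C\|X\|_F$. Normalizing the trace of $A^{-1/2}A_0A^{-1/2}$ gives the claim for $A$.

The proof for $B$ is identical, with $p$ and $\gamma t_Y(s)$ in place of $n$ and $t_Y(s)$. ∎

## APPENDIX C
## IDENTIFICATION OF THE INFORMATION

**Lemma 3.** *Under (H), consider any sequence of deterministic spectra $\lambda$, and let $J^A,J^B$ be the corresponding quantities of Step 2. The inequalities*

$$J^A\ge J'-o(1),\qquad J^B\ge\gamma^3J'+\gamma(1-\gamma)-o(1)$$

*hold (i) for $J'=1/3$, and (ii) for every $J'<J(\mu)$ if $\operatorname{dist}(\lambda,\mu)\to0$.*

*Proof.* Let $b,\Sigma$ refer to the factor $A$, and let $t=(t_j)$. Put $\Theta(c)=2b^Tc-c^T\Sigma c$. For the factor $B$, the corresponding vector is $\gamma^2b+\gamma(1-\gamma)t$, and the matrix is $\gamma\Sigma+\gamma(1-\gamma)tt^T$. Therefore

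$$J^A=\max_c\big[\Theta(c)-|c|^2\big],$$

$$J^B=\gamma(1-\gamma)+\max_c\big[2\gamma^2b^Tc-\gamma c^T\Sigma c-\gamma(1-\gamma)(1-t^Tc)^2-|c|^2\big].$$

Since $0\preceq F_j\preceq I$, we have $\Sigma_{jl}\le\min(t_j,t_l)-t_jt_l$.

Let $e$ be the uniform probability vector on the last $\lfloor\sqrt q\rfloor$ indices. Then $b^Te$, $e^T\Sigma e$ and $|e|$ tend to zero, while $t^Te\to1$.

Suppose that $\sum|c_j|=O(1)$ and $|c|\to0$. Insert $c$ in the first maximum, and $\gamma c+(1-\gamma t^Tc)e$ in the second. This gives

$$J^A\ge\Theta(c)-o(1),\qquad J^B\ge\gamma^3\Theta(c)+\gamma(1-\gamma)-o(1).$$

It remains to choose $c$.

(i) Take $c_j=2/q$. Then $b^Tc\to1/3$ and $\limsup c^T\Sigma c\le1/3$. Hence $\liminf\Theta(c)\ge1/3$.

(ii) Rescale the spectra so that their empirical laws converge to $\mu$. By Lemma 4, there is a finite sum $\psi=\sum_i\alpha_i\psi_{\sigma_i}$ with $2\beta(\psi)-\operatorname{Var}_\mu\psi>J'$.

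Form $c$ by spreading each $\alpha_i$ uniformly over the $\lfloor\sqrt q\rfloor$ indices nearest to $q\int\psi_{\sigma_i}d\mu$. The function $t_Z(s)$ converges pointwise to $\int\psi_sd\mu$, which is continuous and strictly decreasing. The scales $s_j$ at these indices therefore converge uniformly to $\sigma_i$. Hence $\Theta(c)\to2\beta(\psi)-\operatorname{Var}_\mu\psi$. ∎

The last proof adapts to a strip the half-plane argument that identifies additive free Fisher information with an $L^3$ norm; see [29, Ch. 8].

**Lemma 4.** *Let $\mu$ be a probability measure on $(0,\infty)$. Put*

$$\beta(\psi_s)=\Big(\int\psi_sd\mu\Big)\Big(1-\int\psi_sd\mu\Big),$$

*and extend $\beta$ linearly to finite combinations $\psi$ of the $\psi_s$. Then*

$$\widetilde J=\sup_\psi\,[\,2\beta(\psi)-\operatorname{Var}_\mu\psi\,]$$

*satisfies $\widetilde J\ge J(\mu)$, with equality if $\widetilde J<\infty$.*

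*Proof.* Assume $\widetilde J<\infty$, so that $\beta(\psi)^2\le\widetilde J\operatorname{Var}_\mu\psi$. By the Riesz theorem, there is a centered $h\in L^2(\nu)$ with $\int h^2d\nu=\widetilde J$ and $\beta(\psi)=\int\psi(e^y)h(y)\,d\nu(y)$.

On the strip $0<\operatorname{Im}z<2\pi$, define

$$G(z)=\int\coth\frac{z-y}2\,d\nu(y).$$

At $z=\log s+\mathrm i\pi$, the integrand equals $1-2\psi_s(e^y)$. Hence

$$G(z)^2-1=2\int\coth\frac{z-y}2\,h(y)\,d\nu(y) \tag{17}$$

on the line $\operatorname{Im}z=\pi$. By analytic continuation, (17) holds throughout the strip.

For $0<\eta<\pi$, let

$$k_\eta(x)=\frac{\sin\eta}{\cosh x-\cos\eta}=-\operatorname{Im}\coth\frac{x+\mathrm i\eta}2 .$$

Its integral is $2(\pi-\eta)$. Write $G(x+\mathrm i\eta)=u-\mathrm iv$, so that $v=k_\eta*\nu>0$. The imaginary part of (17) reads $uv=k_\eta*(h\nu)$. The Cauchy-Schwarz inequality gives $u^2v\le k_\eta*(h^2\nu)$, and thus

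$$\int u^2v\,dx\le2(\pi-\eta)\widetilde J. \tag{18}$$

Integrate $G^3$ around long rectangles between the heights $\eta$ and $\pi$. The function $G$ is real on the upper side, and tends to $\pm1$ as $\operatorname{Re}z\to\pm\infty$. Taking imaginary parts yields

$$\int v^3dx=3\int u^2v\,dx-2(\pi-\eta). \tag{19}$$

As $\eta\to0$, $v/(2\pi)$ converges weakly to $\nu$. By (18) and (19), it is bounded in $L^3$. So $\nu$ has a density $f$ with

$$(2\pi)^3\int f^3\le2\pi(3\widetilde J-1).$$

This is the inequality $\widetilde J\ge J(\mu)$.

Conversely, $k_\eta/(2(\pi-\eta))$ is a symmetric, decreasing approximate identity. Hence

$$u^2v=\frac{(k_\eta*(hf))^2}{k_\eta*f}\longrightarrow2\pi h^2f$$

almost everywhere on $\{f>0\}$. Fatou's lemma, (19) and Young's inequality give $6\pi\widetilde J\le(2\pi)^3\int f^3+2\pi$. This is the inequality $\widetilde J\le J(\mu)$. ∎
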